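\documentclass[amsmath,amssymb,aps,prb,10pt,onecolumn]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{Measuring the size of hidden symmetry sectors from a single random matrix spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a symmetry of a chaotic quantum system is left unresolved, the levels of its sectors are merged into one list. We ask how accurately the dimensions of the sectors can be recovered from one such list. Our model is a complete spectrum of $N$ levels, made of independent circular ensembles of known Dyson class, each holding a positive fraction of the levels. For two orthogonal sectors we solve the problem exactly: an explicit change of variables turns the spectrum into independent random variables. This gives the likelihood in closed form and an asymptotically efficient estimator. The optimal error is of order $N^{1/2}$ for sectors of different relative size, and $N^{2/3}$ near equal sizes. In the other classes we construct much more accurate estimators. For two unitary sectors the error is at most a power of $\log N$. For any fixed number of symplectic sectors, the set of dimensions is recovered with an error that stays bounded in probability as $N\to\infty$.
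\end{abstract}

\maketitle

\section{Introduction}

A conserved quantity splits a Hamiltonian, or a Floquet operator, into blocks. When this quantity is unknown, or too costly to implement, one only sees the merged list of the levels of all blocks. For chaotic systems the standard model of such a list goes back to Rosenzweig and Porter~\cite{RP}. It is a superposition of independent random matrix spectra from which the labels have been erased.

A long line of work uses this model in reverse, to learn about the blocks from the levels. Spacing distributions have been used for this purpose in a Bayesian framework, with the spacings treated as independent~\cite{AHSW}. Giraud, Mac\'e, Vernier and Alet~\cite{GMVA} derived surmises for the ratio of consecutive gaps~\cite{OH,ABGR} with any number of blocks, and used them to diagnose the number and size of the sectors in several many-body models. In a chain of Fibonacci anyons, for example, they located the weight of the smaller of two sectors between $0.27$ and $0.3$. Other proposals rely on higher-order ratios~\cite{TS,VTS}, on spectral decimation~\cite{HHMS}, or on cross form factors when a subgroup of the symmetry is known~\cite{BZLR}.

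Each of these methods selects a statistic and compares it with a prediction. This leaves open the underlying question: how much does a spectrum reveal about its sectors? The obstacle is that the likelihood is a sum over the exponentially many assignments of levels to blocks. We are not aware of any earlier result on the best possible accuracy. The natural guess is that $N$ levels fix the fraction of levels in a sector to within $N^{-1/2}$, and hence its dimension to within $N^{1/2}$.

Here we show that the answer depends strongly on the Dyson class. We work with complete spectra of circular ensembles, and with sectors of size proportional to $N$. For two orthogonal sectors we carry out the sum over assignments and find the exact limit on the accuracy, which is of order $N^{1/2}$ in general and $N^{2/3}$ near equal sizes. For two unitary sectors the guess is far too pessimistic, since a power of $\log N$ can be achieved. For any fixed number of symplectic sectors the error need not grow with $N$ at all. The last two results use a form factor in which each level is weighted by a phase depending on its rank.

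Section~\ref{sec:setting} defines the model and states the four theorems. They are proved in Sec.~\ref{sec:proofs}, one Dyson class at a time, with two estimates deferred to the appendices. Section~\ref{sec:examples} works out two examples, and Sec.~\ref{sec:discussion} discusses earlier work and what remains open.

\section{The setting}
\label{sec:setting}

\subsection{Circular ensembles and compound spectra}

The circular ensemble of size $n$ and index $\beta$ consists of $n$ points $z_j=e^{i\theta_j}$ with density proportional to $|\Delta|^\beta$, where $\Delta=\prod_{j<l}(z_l-z_j)$~\cite{Dyson}. The values $\beta=1,2,4$ give the COE, CUE and CSE, Kramers pairs being counted once. A compound spectrum is the unlabelled union of $m$ independent circular ensembles with the same $\beta$ and with sizes $n_1,\dots,n_m$, of sum $N$. For $m=2$ the sizes are written $n\le N-n$.

An estimator is a function of one compound spectrum. We fix $0<\mu_0<1/2$ and call the sectors macroscopic if all $n_a\ge\mu_0N$. Estimators may depend on $\beta$, $m$ and $\mu_0$. So may the positive constants $c$, $C$ and those implied by $\lesssim$ and $\asymp$, which may also depend on fixed auxiliary exponents. They never depend on $N$ or on the $n_a$. Asymptotic estimates are meant for large $N$, and $\langle t\rangle=1+|t|$.

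\subsection{Two observables}

For $\beta=1$ we give each of the $N$ levels the weight
\begin{equation}
w_j=\prod_{l\ne j}|z_j-z_l|^{-1}.
\end{equation}
Let $\Phi_k$, $0\le k<N$, be the monic orthogonal polynomials of the measure $\sum_jw_j\delta_{z_j}$, and set
\begin{equation}
v_k=\Phi_k(0),\qquad X_k=-\log(1-|v_k|^2),\qquad 1\le k<N.
\end{equation}
The Szeg\H{o} recursion computes these numbers from the levels in $O(N^2)$ arithmetic operations.

For the other classes we use the number $\mathcal N(\theta)$ of levels in $(0,\theta]$, extended by $\mathcal N(\theta+2\pi)=\mathcal N(\theta)+N$. For $0<\lambda\le1/2$ we define the periodic function
\begin{equation}
\label{defF}
F(\theta)=e^{i\lambda(N\theta-2\pi\mathcal N(\theta))}.
\end{equation}
With the levels in increasing order, its Fourier coefficients at integers $q\neq\lambda N$ satisfy
\begin{equation}
|\hat F(q)|=\frac{\sin\pi\lambda}{\pi|q-\lambda N|}\,\Big|\sum_{j=1}^Ne^{-2\pi i\lambda j}e^{-i(q-\lambda N)\theta_j}\Big|.
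\end{equation}
Thus $|\hat F|^2$ is a spectral form factor twisted by the rank $j$ of each level.

\subsection{Summary of the results}

The first result is an exact solution of the superposition of two COEs of arbitrary sizes. The case $n=0$ is a single COE.

\begin{theorem}
\label{thm:exact}
Let $\beta=1$, $m=2$, $N\ge2$ and $0\le n\le N/2$. The variables $X_k$, $1\le k\le N/2$, are independent. For $k<N/2$, $X_k$ is exponentially distributed with rate
\begin{equation}
\gamma_k(n)=2k-\min(n,k).
\end{equation}
For even $N$, $e^{-X_{N/2}}$ has the law $\mathrm{Beta}(\frac{N-n}{2},\frac12)$. These variables form a sufficient statistic for $n$.
\end{theorem}

The size of the smaller sector is therefore the position of a kink in a sequence of rates. To locate it, let $\hat n$ be the least integer $\nu\ge\mu_0N$ for which
\begin{equation}
\label{score}
S(\nu)=\sum_{\nu<k<N/2}\Big(X_k-\frac1{2k-\nu}\Big)\le0,
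\end{equation}
an empty sum being zero. Put $\sigma(n)=\min\{N/\sqrt{N-2n},\,N^{2/3}\}$.

\begin{theorem}
\label{thm:coe}
Consider two macroscopic COE sectors.

(a) One has $\E|\hat n-n|\lesssim\sigma(n)$. Conversely, there is $n'$ with $n-n'\asymp\sigma(n)$ such that the laws of the spectrum for $n$ and $n'$ are within total variation distance $1/2$. In particular the minimax mean absolute error over $\mu_0N\le n\le N/2$ is of order $N^{2/3}$.

(b) If $n/N\to\mu\in(\mu_0,1/2)$, then $(\hat n-n)/\sqrt N$ converges in law to a centred Gaussian of variance
\begin{equation}
\label{variance}
V(\mu)=\frac{2\mu(1-\mu)}{1-2\mu}.
\end{equation}
This is optimal: every sequence of estimators $\tilde n$ satisfies
\[
\lim_{R\to\infty}\liminf_{N\to\infty}\max_{|n'-n|\le R\sqrt N}\frac{\E_{n'}(\tilde n-n')^2}{N}\ge V(\mu).
\]
\end{theorem}

Adding independent levels cannot increase a total variation distance. The lower bound in (a) therefore persists for any number of sectors, and an error $o(\sqrt N)$ is out of reach in the orthogonal class. The other two classes behave differently.

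\begin{theorem}
\label{thm:cue}
For two macroscopic CUE sectors there are an estimator $\tilde n$ and a constant $C$ such that $\Prob(|\tilde n-n|>(\log N)^C)\to0$, uniformly in $n$.
\end{theorem}

\begin{theorem}
\label{thm:cse}
Consider $m\ge2$ macroscopic sectors with $\beta>4(1-1/m)$. For every $p>0$ there are a constant $C_p$ and a set-valued estimator $\Lambda$ such that, for all large $N$ and with probability at least $1-p$,
\begin{equation}
\label{sandwich}
\{n_1,\dots,n_m\}\subset\Lambda\subset\bigcup_{a=1}^m[n_a-C_p,\,n_a+C_p].
\end{equation}
For the CSE the condition holds for every $m$, and $m$ need not be known.
\end{theorem}

Table~\ref{tab} collects these results. Theorems~\ref{thm:cue} and~\ref{thm:cse} are upper bounds, and we do not claim matching lower bounds. Theorem~\ref{thm:cse} recovers the set of dimensions, without the multiplicities of equal or nearly equal ones.

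\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Sectors & Error on the dimensions & Status\\
\hline
two COE, $n/N\to\mu<1/2$ & $\sqrt{V(\mu)N}$ & optimal, with the constant\\
two COE, worst case & $N^{2/3}$ & optimal order\\
$m\ge2$ COE & at least of order $\sqrt N$ & lower bound\\
two CUE & $(\log N)^C$ & upper bound\\
$m\ge2$ CSE & $O(1)$ & upper bound\\
\hline
\end{tabular}
\caption{Accuracy available from one complete spectrum of $N$ levels with macroscopic sectors.}
\label{tab}
\end{table}

\section{Analytical results}
\label{sec:proofs}

The three subsections can be read independently, and auxiliary notation is local to each of them.

\subsection{COE case}

\subsubsection{The likelihood as a Toeplitz determinant}

We recall some classical facts~\cite{Simon,KN}. Take a positive measure $\sum_j\nu_j\delta_{z_j}$ with $N$ atoms on the unit circle. By Heine's formulas its Toeplitz determinants are
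\begin{equation}
\label{heine}
D_k=\sum_{|S|=k}|\Delta(S)|^2\prod_{j\in S}\nu_j,
\end{equation}
and its monic orthogonal polynomial $\Phi_k$ is the average of $\prod_{j\in S}(z-z_j)$ with these weights. Let $\Phi_N=\prod_j(z-z_j)$, $v_k=\Phi_k(0)$ and $\Phi_k^*(z)=z^k\overline{\Phi_k(1/\bar z)}$. Then
\begin{equation}
\label{szego}
\Phi_k=z\Phi_{k-1}+v_k\Phi^*_{k-1},\qquad \Phi^*_k=\Phi^*_{k-1}+\bar v_kz\Phi_{k-1},
\end{equation}
and $D_{k+1}D_{k-1}/D_k^2=1-|v_k|^2$ for $1\le k<N$. Verblunsky's theorem states that such measures, up to a scalar, are in bijection with the sequences satisfying $|v_1|,\dots,|v_{N-1}|<1$ and $|v_N|=1$.

The weights $w_j$ enter through the elementary identity
\begin{equation}
\label{key}
|\Delta(S^c)|=|\Delta|\,|\Delta(S)|\prod_{j\in S}w_j .
\end{equation}
It shows that when $S$ has the weights of Eq.~\eqref{heine}, its complement has those of the measure with masses $w_j^2/\nu_j$. By Heine's formula the coefficients of this second measure are $\tilde v_{N-k}=v_N\bar v_k$. By Verblunsky's theorem, $\nu_j\propto w_j$ is thus equivalent to the mirror symmetry
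\begin{equation}
\label{mirror}
v_{N-k}=v_N\bar v_k,\qquad1\le k<N.
\end{equation}
This characterization is known~\cite{Zhedanov}. It puts spectra in bijection with mirror-symmetric sequences. Write $M=\lfloor(N-1)/2\rfloor$ and $v_N=e^{2i\phi}$. The free coordinates are $v_1,\dots,v_M$ and $\phi$, together with $x=e^{-i\phi}v_{M+1}\in(-1,1)$ when $N$ is even.

From now on $\nu_j=w_j$. By Eq.~\eqref{key} the compound spectrum has a density proportional to
\begin{equation}
\label{density}
\sum_{|S|=n}|\Delta(S)|\,|\Delta(S^c)|=|\Delta|\,D_n .
\end{equation}
The sequence $\log D_k$ vanishes at $k=0$ and $k=N$, and its second difference is $-X_k$. Hence $\log D_n=\sum_{k=1}^{N-1}(\min(n,k)-nk/N)X_k$. Since $X_k=X_{N-k}$, this reads
\begin{equation}
\label{logD}
\log D_n=\sum_{k<N/2}\min(n,k)X_k+\frac n2X_{N/2},\qquad n\le N/2,
\end{equation}
where the last term is absent for odd $N$. Equations~\eqref{density} and~\eqref{logD} prove sufficiency.

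\subsubsection{Change of variables}

It remains to express $|\Delta|\,d\theta$ in the new coordinates. By Eqs.~\eqref{szego} and~\eqref{mirror}, the polynomial $z\Phi_k\Phi_{N-1-k}+v_N\Phi^*_k\Phi^*_{N-1-k}$ is unchanged when $k-1$ is replaced by $k$. At $k=0$ it equals $\Phi_N$. We introduce a scale $\rho>0$ and put
\[
T=\rho e^{-i\phi}\Phi_N,\qquad f=\rho^{1/2}e^{-i\phi/2}\Phi_M,\qquad g=f^*.
\]
Taking $k=M$ gives
\begin{equation}
\label{squares}
T=zf^2+g^2\quad(N\text{ odd}),\qquad T=z^2f^2+2xzfg+g^2\quad(N\text{ even}).
\end{equation}
The polynomials with $T^*=T$ form a real vector space of dimension $N+1$. We compute its Lebesgue measure $dT$ in two ways, dropping constant factors.

First use the coordinates $(\rho,\theta_1,\dots,\theta_N)$. Evaluation at $z_1,\dots,z_N$ and at one further point $z_0$ of the circle has a determinant of modulus $|\Delta|\,|\Phi_N(z_0)|$. After this evaluation the Jacobian matrix is triangular, with determinant of modulus $\rho^N|\Delta|^2|\Phi_N(z_0)|$. Therefore
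\begin{equation}
\label{dT}
dT=\rho^N|\Delta|\,d\rho\,d\theta .
\end{equation}

Next use Eq.~\eqref{squares}. The real Jacobian is the modulus of the complex one in which $f$ and $g$ vary independently. The constant and leading coefficients of $\delta T$ involve only $\delta g_0$ and $\delta f_M$ respectively, and they contribute $|g_0f_M|=\rho$. We may then take $\delta f=a$ and $\delta g=zb$, with $a$ and $b$ of degree less than $M$. For odd $N$ we get $\delta T/2z=fa+gb$, whose determinant is the resultant $\Res(f,g)$. For even $N$,
\[
\delta T/2z=zf\,(a+xb)+g\,(xa+b+f\,\delta x).
\]
The map from $(a,b,\delta x)$ to the two parentheses has determinant $(1-x^2)^Mf_M$, and the remaining map has determinant $\pm g_0\Res(f,g)$. Let $R_M=|\Res(\Phi_M,\Phi_M^*)|$. Then $|\Res(f,g)|=\rho^MR_M$ and $df=\rho^Md\rho\,d\phi\,d\Phi_M$, where $d\Phi_M$ is Lebesgue measure on the coefficients. Comparison with Eq.~\eqref{dT} yields
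\[
|\Delta|\,d\theta=R_M\,d\Phi_M\,d\phi\ \big[(1-x^2)^Mdx\big],
\]
the bracket being present for even $N$ only.

The recursion~\eqref{szego} acts on the pair $(z\Phi_{k-1},\Phi^*_{k-1})$ by a matrix of determinant $1-|v_k|^2$, so that $R_k=(1-|v_k|^2)^kR_{k-1}$. It also gives $d\Phi_k=(1-|v_k|^2)^{k-1}d\Phi_{k-1}\,d^2v_k$. Together with Eq.~\eqref{logD}, this gives
\begin{equation}
|\Delta|\,D_n\,d\theta\ \propto\ \prod_{k=1}^M(1-|v_k|^2)^{\gamma_k(n)-1}d^2v_k\;d\phi\ \big[(1-x^2)^{(N-n)/2-1}dx\big].
\end{equation}
This product measure proves Theorem~\ref{thm:exact}.

\subsubsection{Optimal estimation}

Let $d=N/2-n$. We split Eq.~\eqref{score} as $S(\nu)=\E S(\nu)+Y(\nu)$, where $Y(\nu)=\sum_{\nu<k<N/2}(X_k-\E X_k)$.

For $\nu=n-s\ge\mu_0N$ with $s\ge2$, we have $\gamma_k(\nu)-\gamma_k(n)=\min(s,k-\nu)$ when $k>\nu$. Hence $\E S(\nu)\gtrsim s(s+d)/N^2$, while $\Var Y(\nu)\lesssim(s+d)/N^2$. Kolmogorov's maximal inequality on dyadic ranges of $s$ bounds $\Prob(\hat n\le n-s)$ by $CN^2/(s^2(s+d))$.

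For $\nu=n+s$ with $2\le s\le d/2$ we have $-\E S(\nu)\gtrsim sd/N^2$. Thus $\Prob(\hat n>\nu)\le\Prob(S(\nu)>0)\lesssim N^2/(s^2d)$. This probability decreases with $s$ and vanishes for $s\ge d$. Altogether, for all $s\ge1$,
\begin{equation}
\label{tailn}
\Prob(|\hat n-n|>s)\lesssim\frac{N^2}{s^2(s+d)} .
\end{equation}
Summing over $s\ge\sigma(n)$ gives the upper bound in Theorem~\ref{thm:coe}(a).

For the converse, replace $n$ by $n-s$ with $s\le n/2$. Only the $O(s+d)$ variables $X_k$ with $k>n-s$ change their law. Each of them, including $X_{N/2}$, moves within an exponential family with variance $O(N^{-2})$, and its parameter changes by at most $s$. By sufficiency the relative entropy of the two spectra is $O(s^2(s+d)/N^2)$. For $s=\lceil c\,\sigma(n)\rceil$ with $c$ small, Pinsker's inequality bounds the total variation by $1/2$. Any estimator then errs by at least $s/2$ with probability at least $1/4$ under one of the two laws. Taking $n=\lfloor N/2\rfloor$ gives the minimax statement.

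For part (b), let
\[
I=\Var Y(n)=\sum_{n<k<N/2}(2k-n)^{-2}\sim\frac12\Big(\frac1n-\frac1{N-n}\Big)\sim\frac1{V(\mu)N}.
\]
By Lyapunov's theorem $Y(n)/\sqrt I$ is asymptotically standard Gaussian. Kolmogorov's inequality gives $S(n+s)=Y(n)-sI+o(N^{-1/2})$ in probability, uniformly for $|s|\le R\sqrt N$. With Eq.~\eqref{tailn} this implies $\hat n-n=Y(n)/I+o(\sqrt N)$ in probability, which is the stated limit. Finally, expanding the exponential densities to second order shows that the log-likelihood ratio of $n+s$ against $n$ is $sY(n)-s^2I/2+o(1)$ in probability. Indeed the $O(\sqrt N)$ indices near $n$ and the index $N/2$ contribute $o(1)$. This is local asymptotic normality, and the lower bound is the conclusion of H\'ajek's local asymptotic minimax theorem~\cite{Hajek}. Theorem~\ref{thm:coe} is proved.

\subsection{CUE case}
\label{sec:cue}

Here we take $\lambda=1/2$ and work with the parity $\Xi(\theta)=(-1)^{\mathcal N(\theta)}$. It is the product of the parities of the two sectors, so its correlations factorize. Its two-point function turns out to contain a slowly decaying beat at the frequency $\nu=N/2-n$, which we shall detect.

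\subsubsection{The mean signal}

\begin{lemma}
\label{lem:two}
For a CUE of size $n$, as $h\to0$ and $nh\to\infty$,
\[
\E(-1)^{\mathcal N(h)}=C_0(nh)^{-1/2}\,[\cos(nh/2)+o(1)],
\]
where $C_0=2G(1/2)^2G(3/2)^2$ and $G$ is Barnes' function.
\end{lemma}

\begin{proof}
Let $t=h/2$ and $z_\pm=e^{\pm it}$. The expectation is the Toeplitz determinant $D_n(f)$ of the symbol $f$ equal to $-1$ for $|\theta|<t$ and to $1$ elsewhere. Christoffel's formula for the weight $z^{1-n}f$, cleared of denominators, reads
\begin{equation}
\label{christoffel}
(z_+-z_-)\,D_n(f)\,E=A_+B_--A_-B_+,
\end{equation}
where
\[
A_\pm=D_n\big((z_\pm-z)f\big),\quad B_\pm=D_{n-1}\big(z^{-1}(z_\pm-z)f\big),\quad E=D_{n-1}\big(z^{-1}(z_+-z)(z_--z)f\big).
\]
The symbol of $E$ is $-|z-z_+||z-z_-|$. Each of the other four has Fisher--Hartwig exponents $(\alpha_j,\beta_j)$ equal to $(\frac12,0)$ at one of the points $z_\pm$ and to $(0,\pm\frac12)$ at the other.

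Claeys and Krasovsky~\cite[Theorem 1.11]{CK} prove that, for two singularities with $|\beta_1-\beta_2|<1$, $\alpha_j>-1/2$ and $\alpha_j\pm\beta_j\notin\{-1,-2,\dots\}$, the Fisher--Hartwig formula [their Eqs.~(1.8) and (1.9)] has relative error $o(1)$ as $nt\to\infty$, uniformly for small $t$. With $g=G(1/2)G(3/2)^3$ it gives
\[
A_\pm\sim g\,e^{\pm i(\pi-2t)/4},\quad B_\pm\sim(-z_\pm)^{n-1}g\,e^{\mp i(\pi-2t)/4},\quad E\sim(-1)^{n-1}G(3/2)^4\Big(\frac n{2\sin t}\Big)^{1/2}.
\]
The right side of Eq.~\eqref{christoffel} is thus $2i(-1)^{n-1}g^2[\cos nt+o(1)]$, and the lemma follows.
\end{proof}

For the compound spectrum let $A(h)=\int_0^{2\pi}\Xi(\theta)\Xi(\theta+h)\frac{d\theta}{2\pi}$. Lemma~\ref{lem:two} gives
\[
Nh\,\E A(h)=b\,[\cos\nu h+\cos(Nh/2)+o(1)],\qquad b=\frac{C_0^2N}{2\sqrt{n(N-n)}}\in[C_0^2,C].
\]
For a resolution $K$ and a trial frequency $\omega\in[0,(\frac12-\mu_0)N]$ we define
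\begin{equation}
Z_K(\omega)=NK\int_{1/K}^{2/K}h\,A(h)\cos(\omega h)\,dh .
\end{equation}
Let $b_0=C_0^2\inf_{x\ge0}\int_1^2\cos^2(xu)\,du>0$. Integrating the cosines, we find a small $\epsilon$ and a large $R$ such that, for $R\le K\le N/R$,
\begin{equation}
\label{meanZ}
\E Z_K(\omega)\ge\tfrac34b_0\ \text{ if }|\omega-\nu|\le\epsilon K,\qquad
|\E Z_K(\omega)|\le\tfrac14b_0\ \text{ if }|\omega-\nu|\ge RK.
\end{equation}

\subsubsection{Fluctuations}

We need a bound on higher correlations and a mixing estimate. The first is proved in Appendix~\ref{app:multi}.

\begin{lemma}
\label{lem:multi}
Let $x_1,\dots,x_8$ lie in an interval of length one, and let $d_r$ be the distance from $x_r$ to the nearest other point. For two macroscopic CUE sectors,
\[
\Big|\E\prod_{r=1}^8\Xi(x_r)\Big|\le(\log N)^C\prod_{r=1}^8\langle Nd_r\rangle^{-1/2}.
\]
\end{lemma}

\begin{lemma}
\label{lem:mix}
Let $I$ and $J$ be arcs of length $l$ at distance $d\ge l$. The joint law of the restrictions of a CUE to $I$ and $J$ is within total variation distance $Cl/d$ of the product of its marginals, whatever the size of the CUE.
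\end{lemma}

\begin{proof}
The CUE is determinantal, with the projection kernel
\begin{equation}
\label{kernel}
\Pi(x,y)=\frac{\sin(n(x-y)/2)}{2\pi\sin((x-y)/2)} .
\end{equation}
The kernels of the two laws differ by $1_I\Pi1_J$ and its adjoint. Splitting the numerator into two exponentials reduces the trace norm of this block to that of the kernel $1/\sin((x-y)/2)$ on $I\times J$. Write the latter as its value at an endpoint of $I$ plus the integral of its $x$-derivative. This is a superposition of rank-one operators, of total trace norm $O(l/d+l^2/d^2)$.

It remains to see that two determinantal processes with trace-class kernels $0\le\Pi_0,\Pi_1\le1$ are within total variation distance $\|\Pi_1-\Pi_0\|_1$. If $\Pi_0\le\Pi_1$, they can be coupled so that the first is contained in the second~\cite{Goldman,Lyons}, and the distance is at most $\tr(\Pi_1-\Pi_0)$. In general, multiply both kernels by $1-\epsilon$. Then pass from one to the other in small steps, alternately adding a fraction of the positive part of their difference and subtracting the same fraction of its negative part. For small enough steps all the kernels lie between $0$ and $1$. Summing the costs and letting $\epsilon\to0$ gives the claim.
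\end{proof}

For integer $K$, cut the $\theta$-integral in $A(h)$ into $K$ equal arcs, so that $Z_K(\omega)=\sum_{j=1}^K\zeta_j$. Each $\zeta_j$ is an integral of $\Xi(x)\Xi(y)$ against a weight $O(N)$, with $x$ and $y$ in an interval of length $l=O(1/K)$. To bound $\E\zeta_j^4$, order the eight points in Lemma~\ref{lem:multi} and bound each factor $\langle Nd_r\rangle^{-1/2}$ by the sum of the same expression over the adjacent gaps. After expansion each gap occurs at most twice in every term. Since $\int_0^l\langle Nx\rangle^{-k/2}dx\lesssim l(Nl)^{-k/2}\log N$ for $k=0,1,2$, we get
\[
\E\zeta_j^4\le(\log N)^CN^4\,l^8(Nl)^{-4}\lesssim(\log N)^CK^{-4}.
\]
Lemma~\ref{lem:mix}, applied to both sectors, and the Cauchy--Schwarz inequality now give $|\mathrm{Cov}(\zeta_j,\zeta_{j+k})|\le(\log N)^CK^{-2}\langle k\rangle^{-1/2}$ for $|k|\le K/2$. Hence
\begin{equation}
\label{varZ}
\Var Z_K(\omega)\le(\log N)^{C_1}K^{-1/2}.
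\end{equation}

\subsubsection{The estimator}

Let $K$ run over the powers of two between $K_0\asymp(\log N)^{2C_1+1}$ and $N/R$, and let $\omega_K$ be $\omega$ rounded down to a multiple of $\epsilon K$. We accept $\omega$ if $Z_K(\omega_K)\ge b_0/2$ for all these $K$. We set $\tilde n=N/2-\omega$ for the smallest accepted $\omega$, and $\tilde n=0$ if there is none.

At each $K$ there are $O(1)$ multiples of $\epsilon K$ within $5RK$ of $\nu$. By Eq.~\eqref{varZ} and Chebyshev's inequality, with probability $1-o(1)$ we have $|Z_K-\E Z_K|<b_0/4$ at all these points, for all $K$ at once. On this event Eq.~\eqref{meanZ} shows that $\nu$ is accepted. It also shows that any $\omega$ with $|\omega-\nu|\ge2RK_0$ is rejected, at the scale where $2RK\le|\omega-\nu|<4RK$. This proves Theorem~\ref{thm:cue}.

\subsection{CSE case}
\label{sec:cse}

We treat all $\beta>4(1-1/m)$ together. Choose $\lambda=1/m$ if $m\ge3$, and $\lambda$ slightly below $1/2$ if $m=2$, so that
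\begin{equation}
\label{defs}
s=\frac4\beta\big[(1-\lambda)^2+(m-1)\lambda^2\big]<1 .
\end{equation}
We shall see that $|\hat F(q)|^2$ has a peak at each $q=n_a$, with a mass of order $(K/N)^s$ within distance $K$. The role of the twist is to lower the exponent from its value $4/\beta$ at $\lambda=0$ to a value below one, so that the peak stands out at every scale.

\subsubsection{Expansion in harmonics}

We use the Pr\"ufer representation of Killip, Nenciu and Stoiciu~\cite{KN,KS}. Let $\alpha_k$, $k\ge1$, be independent points of the unit disc with densities proportional to $(1-|\alpha|^2)^{\beta k/2-1}$. Define
\[
\psi_1(\theta)=\theta,\qquad\psi_{k+1}=\psi_k+\theta+\xi_{\alpha_k}(\psi_k),\qquad\xi_\alpha(x)=-2\,\mathrm{Im}\log(1-\alpha e^{ix}).
\]
If $\eta$ is an independent uniform angle, the solutions of $\psi_n(\theta)\in\eta+2\pi\Z$ form a circular ensemble of size $n$. The function $\psi_n$ is increasing, and $e^{i\psi_n}$ is a Blaschke product vanishing at the origin. By rotation invariance the periodic fields $\varphi_k=\psi_k-k\theta$ are centred and jointly stationary in $\theta$.

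Take one independent copy for each sector. Let $\Omega(x)=\sum_jc_je^{ijx}$ be the periodic function equal to $e^{i\lambda x}$ on $[0,2\pi)$, so that $|c_j|=\sin(\pi\lambda)/(\pi|j-\lambda|)$. Up to a constant, $\mathcal N=\sum_a\lfloor(\psi^a_{n_a}-\eta_a)/2\pi\rfloor$. Dropping a phase independent of $\theta$, we obtain
\begin{equation}
\label{harmonics}
F=\prod_ae^{-i\lambda\varphi^a_{n_a}}\,\Omega(\psi^a_{n_a}-\eta_a)=\sum_{\ell\in\Z^m}F_\ell,\qquad
F_\ell=\prod_ac_{\ell_a}e^{i\ell_a(n_a\theta-\eta_a)}e^{i(\ell_a-\lambda)\varphi^a_{n_a}} .
\end{equation}
We call $\E|\hat f(q)|^2$ the power of a field $f$ at $q$. Averaging over the $\eta_a$ shows that the powers of the $F_\ell$ add up. The power of a product of independent stationary fields is the convolution of their powers. It is therefore enough to study the power $S_n(t,q)$ of the single field $e^{it\varphi_n}$. We refer to $t$ as its charge.

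\subsubsection{A Markov chain for the power}

Expand $e^{it\xi_\alpha(x)}=\sum_rb_r(t,\alpha)e^{irx}$ and let $p_k(t,r)=\E|b_r(t,\alpha_k)|^2$. This function is unimodular with zero winding number, so $\sum_rp_k(t,r)=1$ and $\sum_rr\,p_k(t,r)=0$. Different $b_r$ are orthogonal, by rotation invariance of $\alpha_k$. Since $e^{it\varphi_{k+1}}=\sum_rb_r\,e^{irk\theta}e^{i(t+r)\varphi_k}$, we get the exact recursion
\begin{equation}
\label{chain}
S_{k+1}(t,q)=\sum_rp_k(t,r)\,S_k(t+r,q-rk),\qquad S_1(t,q)=\delta_{q0}.
\end{equation}
It has a probabilistic meaning. A charge starts at $t$. At the times $k=n-1,\dots,1$ it jumps by an integer $r_k$, drawn from $p_k$ at its current value. Then $S_n(t,\cdot)$ is the law of $W_n=\sum_kk\,r_k$. We let $\tau$ be the largest $k$ with $r_k\ne0$, and $\tau=0$ if there is none.

Fix $j$, and let $|t|\ge\lambda$ and $k\ge C_jt^2$. Taylor expansion gives $e^{it\xi_{\alpha_k}(x)}=1+t\alpha_ke^{ix}-t\bar\alpha_ke^{-ix}$ up to a remainder whose $C^j$ norm in $x$ has root mean square $O(t^2/k)$. As $\E|\alpha_k|^2=(1+\beta k/2)^{-1}$, it follows that
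\begin{equation}
\label{rates}
p_k(t,\pm1)=\frac{2t^2}{\beta k}+O\Big(\frac{|t|^3}{k^{3/2}}\Big),\qquad\sum_{|r|\ge2}|r|^jp_k(t,r)\lesssim\frac{t^4}{k^2},\qquad\Var b_0\lesssim\frac{t^4}{k^2}.
\end{equation}
In particular, with $j_0=\lceil C\langle t\rangle^6\rceil$,
\begin{equation}
\label{survival}
\Prob(\tau<j)=\prod_{j\le k<n}p_k(t,0)\asymp(j/n)^{4t^2/\beta},\qquad j_0\le j\le n.
\end{equation}
Monotonicity of $\psi_n$ gives $|1-\E e^{ihW_n}|\le|t|\,\E|\varphi_n(h)-\varphi_n(0)|\le2n|th|$. The usual truncation inequality for characteristic functions then yields
\begin{equation}
\label{tailW}
\Prob(|W_n|\ge x)\lesssim\langle t\rangle\,\frac n{n+x}.
\end{equation}

\begin{lemma}
\label{lem:power}
(a) Let $|t|\ge\lambda$, $0<\kappa<1$ and $\kappa\le4t^2/\beta$. For all $k\ge0$ and $q\in\Z$,
\[
\Prob(W_n=q,\ \tau\ge k)\lesssim\langle t\rangle^Cn^{-\kappa}(1+k+|q|)^{\kappa-1}.
\]
(b) For fixed $\epsilon>0$ and $n^\epsilon\le|t|\le n^{1/2-\epsilon}$, one has $\sup_qS_n(t,q)\lesssim|t|\,n^{\epsilon-1}$.
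\end{lemma}

\begin{proof}
(a) For $j\ge j_0$, decomposing on the first jump gives
\[
\Prob(W_n=q,\ j\le\tau<2j)\lesssim(j/n)^\kappa\sum_{j\le l<2j}\sum_{r\ne0}p_l(t,r)\,S_l(t+r,q-rl).
\]
We claim that the double sum is $O(\langle t\rangle^C/(j+|q|))$. For $|r|\ge2$, Eq.~\eqref{tailW} gives $S_l(t+r,q-rl)\lesssim\langle t\rangle r^2j/(j+|q|)$, and the claim follows from Eq.~\eqref{rates}.

For $r=\pm1$, cut $[j,2j)$ into $O(\langle t\rangle^2)$ blocks, on each of which a charge $t+r$ stays put with probability at least $1/2$. If $u$ is the upper end of the block containing $l$, Eq.~\eqref{chain} gives $S_l(t+r,\cdot)\le2S_u(t+r,\cdot)$. The arguments $q-rl$ are distinct and lie within $2j$ of $q$. By Eq.~\eqref{tailW}, the sum of $S_u(t+r,q-rl)$ over the block is $O(\langle t\rangle j/(j+|q|))$. Since $p_l(t,r)\lesssim t^2/j$, the claim holds.

Summing over $j=2^i\max(k,j_0)$, $i\ge0$, gives the stated bound. If $k<j_0$ we must add $\Prob(W_n=q,\tau<j_0)$, which is $O(\langle t\rangle^Cn^{-\kappa}/\langle q\rangle)$ by Eqs.~\eqref{survival} and~\eqref{tailW}.

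(b) Consider the first $J=\lfloor t^2n^{-\epsilon}\rfloor$ blocks of $b=\lfloor n/t^2\rfloor$ steps. The charge is a martingale. While it stays within $|t|/2$ of $t$, each fixed absolute moment of its steps is $O(t^2/n)$. By Rosenthal's inequality it leaves this range during the $J$ blocks with probability $O((J/t^2)^{j/2})$ for every fixed $j$, hence with probability $O(1/n)$.

For a block starting in that range, each of the $b$ paths with exactly one jump, equal to $+1$, has probability at least $c/b$. We can thus generate the chain as follows. Each such block is marked with probability $c$, and a marked block receives a single jump $+1$ at an independent uniform position. An unmarked block is drawn from the remaining law. The uniform positions do not affect the rest of the path, and they enter $W_n$ additively.

Outside an event of probability $O(1/n)$, at least $cJ/2$ blocks are marked. A sum of that many independent uniform variables on $b\ge2$ consecutive integers has atoms of size $O(1/(b\sqrt J))$. This is $O(|t|n^{\epsilon-1})$.
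\end{proof}

\subsubsection{Peaks and background}

The peaks come from the terms $F_{e_a}$ of Eq.~\eqref{harmonics}, where $e_a$ is a unit vector. Let $F_{\rm bg}=F-\sum_aF_{e_a}$. Because $0<\lambda<1/2$, there is $\delta>0$ such that
\[
s+\delta<1,\qquad s+\delta\le\frac4\beta\sum_a(\ell_a-\lambda)^2\quad\text{for all }\ell\notin\{0,e_1,\dots,e_m\}.
\]
We claim that for every $\epsilon>0$ and every interval $I\subset[\mu_0N/2,2N]$ of length $|I|\ge1$,
\begin{equation}
\label{background}
\sum_{q\in I}\E|\hat F_{\rm bg}(q)|^2\lesssim N^\epsilon(|I|/N)^{s+\delta}.
\end{equation}

The bounds of Lemma~\ref{lem:power}(a) keep their form under convolution, the exponents $\kappa$ adding up as long as their sum is below one. The term $\ell=0$ therefore has power $O(1/N)$ on $I$.

For any other background term with all $|\ell_a-\lambda|\le N^\epsilon$, choose $\kappa_a$ proportional to $\min(1,4(\ell_a-\lambda)^2/\beta)$, with sum $s+\delta$. Only finitely many such choices occur. The term contributes $O(N^{C\epsilon}(|I|/N)^{s+\delta})$ times $\prod_a|c_{\ell_a}|^2$, and these weights sum to one.

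Finally consider the terms with a large charge in some sector, of size $n$. The powers of $e^{i\psi_n}$ are orthonormal, so Bessel's inequality gives $\sum_jS_n(j-\lambda,q-jn)\le1$. We use this for $|j-\lambda|>n^{1/2-\epsilon}$, and Lemma~\ref{lem:power}(b) for the other large charges. This gives
\[
\sup_q\sum_{|j-\lambda|>N^\epsilon}|c_j|^2S_n(j-\lambda,q-jn)\lesssim N^{2\epsilon-1}.
\]
Convolution with the other sectors, whose total power is one, preserves the bound. Since $\epsilon$ is arbitrary, Eq.~\eqref{background} follows.

Next let $F_{a,k}$ be the conditional expectation of $F_{e_a}$ given the angles $\eta$ and the coefficients $\alpha_j$, $j<k$, of all sectors, where $C\le k\le\mu_0N$. With $t_b=\delta_{ab}-\lambda$, it equals
\[
F_{a,k}=\chi\,c_1c_0^{m-1}e^{i(n_a\theta-\eta_a)}V_k,\qquad V_k=\prod_be^{it_b\varphi_k^b},\qquad\chi=\prod_b\prod_{k\le l<n_b}\E\,b_0(t_b,\alpha_l).
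\]
By Eq.~\eqref{rates}, $|\chi|^2$ is $1+O(1/k)$ times the probability that $\tau<k$ in every sector. Hence $|\chi|^2\asymp(k/N)^s$. The power of $F_{e_a}-F_{a,k}$ is the difference of the two powers. Up to $O(|\chi|^2/k)$ it comes from the paths with $\tau\ge k$ in some sector. Lemma~\ref{lem:power}(a) thus gives
\begin{equation}
\label{peaks}
\E|\hat F_{a,k}(q)|^2\le\E|\hat F_{e_a}(q)|^2\lesssim N^{-s}\langle q-n_a\rangle^{s-1},\qquad\E|\hat F_{e_a}(q)-\hat F_{a,k}(q)|^2\lesssim N^{-s}k^{s-1}.
\end{equation}

\subsubsection{The estimator}

We smooth the form factor at resolution $K$ by setting
\begin{equation}
\label{defQ}
Q_K[f](q)=\sum_{r\in\Z}\mathrm{sinc}^2\Big(\frac{r-q}K\Big)|\hat f(r)|^2=\int_{-2}^2\frac{2-|u|}4\,e^{-iqu/K}A_f(u/K)\,du .
\end{equation}
Here $\mathrm{sinc}\,x=\sin x/x$ and $A_f(h)=\int_0^{2\pi}f(\theta+h)\overline{f(\theta)}\frac{d\theta}{2\pi}$. Note that $Q_K[f](q)^{1/2}$ is a seminorm in $f$. The following self-averaging property is proved in Appendix~\ref{app:lln}.

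\begin{lemma}
\label{lem:lln}
There is $\gamma\in(0,1/4)$ with the following property. Let $f=V_k$, or let $f=F$ and $k=N$. Then $\E|A_f(h)-\E A_f(h)|\lesssim k^{-4\gamma}$ for $|h|\le k^{4\gamma-1}$.
\end{lemma}

By Eq.~\eqref{defQ}, the same bound holds for $\E\sup_q|Q_K[f](q)-\E Q_K[f](q)|$ as soon as $K\ge2k^{1-4\gamma}$.

Let $K$ run over the powers of two from a large constant $K_0$ up to the last one, $K_*$, below $N^{1-\gamma}$. Put
\[
\rho=\gamma\delta/4,\qquad d_K=K^{1+\rho},\qquad P_K=(K/N)^s,\qquad T_K=P_KK^{-\rho\delta/2}.
\]
Our estimator is
\begin{equation}
\Lambda=\big\{q\in\Z\cap[\mu_0N,N]:\ Q_K[F](q)\ge T_K\text{ for all these }K\big\}.
\end{equation}
Let $d(q)=\min_a|q-n_a|$. We show that each of the following statements fails with probability $O(K^{-\rho\delta/4})$.
\begin{itemize}
\item[1.] $Q_K[F](q)<T_K$ whenever $d_K\le d(q)\le4d_K$.
\item[2.] $Q_K[F](n_a)\ge T_K$ for every $a$.
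\item[3.] For $K=K_*$, $Q_K[F](q)<T_K$ for all $q\in[\mu_0N,N]$ with $d(q)\ge d_K$.
\end{itemize}

Take $k=\lfloor K^{1+\gamma}\rfloor$, which is below $\mu_0N$, and write $F=\sum_aF_{a,k}+R$. For $|q-n_a|\le4d_K$ the weight in Eq.~\eqref{defQ} is $O(\langle(r-n_a)/d_K\rangle^{-2})$. We sum Eq.~\eqref{background}, with $\epsilon=\rho$, over intervals of length $d_K$. Outside $[\mu_0N/2,2N]$ we use that $F_{\rm bg}$ has total power at most one. With the second bound in Eq.~\eqref{peaks} and $1-s>\delta$, we obtain
\begin{equation}
\label{remainder}
\E\sup_{d(q)\le4d_K}Q_K[R](q)\lesssim N^\rho(d_K/N)^{s+\delta}+d_KN^{-s}k^{s-1}\lesssim P_KK^{-2\rho}.
\end{equation}
Lemma~\ref{lem:lln} gives
\begin{equation}
\label{fluct}
\E\sup_q\big|Q_K[F_{a,k}](q)-\E Q_K[F_{a,k}](q)\big|\lesssim(k/N)^sk^{-4\gamma}\lesssim P_KK^{-2\rho}.
\end{equation}
For $|q-n_a|\ge d_K$, the first bound in Eq.~\eqref{peaks} gives
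\begin{equation}
\label{offpeak}
\E Q_K[F_{a,k}](q)\le\E Q_K[F_{e_a}](q)\lesssim P_K(K/d_K)^{1-s}\le P_KK^{-\rho\delta}.
\end{equation}
Statement 1 follows from these three estimates, the triangle inequality and Markov's inequality.

For statement 2, consider the $m$ chains describing $V_k$. By Eq.~\eqref{survival}, with probability $\gtrsim(K/k)^s$ none of them jumps at a time above $cK$. If $c$ is small, Eq.~\eqref{tailW} shows that the sum of their variables $W$ then lies in $[-K,K]$ with conditional probability at least $1/2$. Hence $\E Q_K[F_{a,k}](n_a)\gtrsim P_K$. By Eq.~\eqref{fluct}, $Q_K[F_{a,k}](n_a)\gtrsim P_K$ outside an event of probability $O(K^{-2\rho})$.

A neighbouring peak is unlikely to cancel this one. Among the $F_{b,k}$, only $F_{a,k}$ depends on $\eta_a$. For any seminorm with $\|f\|>0$, the angles satisfying $\|e^{-i\eta}f+g\|\le x\|f\|$ lie in an arc of length $O(x)$. Taking $x\asymp K^{-\rho\delta/4}$ shows that $Q_K[\sum_bF_{b,k}](n_a)\ge4T_K$ outside an event of probability $O(K^{-\rho\delta/4})$. With Eq.~\eqref{remainder} this proves statement 2.

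For statement 3, Eqs.~\eqref{background} and~\eqref{offpeak} give $\E Q_K[F](q)\lesssim P_KK^{-\rho\delta}$ on the stated range. Lemma~\ref{lem:lln} applies to $F$ itself at $K=K_*$. It bounds the expected supremum of the fluctuation by $CN^{-4\gamma}\lesssim P_KK^{-2\rho}$, and Markov's inequality concludes.

The intervals $[d_K,4d_K]$ cover $[d_{K_0},d_{K_*}]$. Summing the failure probabilities over $K$, we find that Eq.~\eqref{sandwich} holds with $C_p=d_{K_0}$, outside an event of probability $O(K_0^{-\rho\delta/4})$. This is below $p$ if $K_0$ is large enough.

It remains to find $m\le1/\mu_0$ when $\beta=4$. For each sector, any finite number of the sums $k^{-1/2}\sum_jz_j^k$, $k\ge1$, converge to independent complex Gaussians of variance $2/\beta$~\cite{JM}. For a large fixed $k_0$, the integer nearest to $(\beta/2k_0)\sum_{k\le k_0}|\sum_{j=1}^Nz_j^k|^2/k$ therefore equals $m$ with probability as close to one as desired. We run the estimator with this value. Theorem~\ref{thm:cse} is proved.

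\section{Illustrations}
\label{sec:examples}

We evaluate the exact results for two situations discussed in Ref.~\cite{GMVA}. The numbers refer to the COE model, and not to the physical systems themselves.

\subsection{Detecting a symmetry with few levels}

Let $N=2M+1$, and suppose that we must decide between one sector and two sectors of sizes $M$ and $M+1$. By Theorem~\ref{thm:exact} the likelihood ratio is $2^{-M}e^{\Sigma}$, with $\Sigma=\sum_{k=1}^MkX_k$. The test with the smallest total error declares a symmetry when $\Sigma>M\log2$.

With two sectors $\Sigma$ is a standard Gamma variable of shape $M$, and with one sector it is half of such a variable. By Cram\'er's theorem both error probabilities are $e^{-(\kappa+o(1))M}$, where $\kappa=\log2-1-\log\log2\simeq0.0597$. For $N=45$, the number of levels in the experiment of Ref.~\cite{Roushan}, a single spectrum gives about $5\%$ of false detections and $6\%$ of missed ones.

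\subsection{Sectors in golden proportion}

The smaller sector of the Fibonacci chain has asymptotic weight $\mu=1/(1+\phi^2)$, with $\phi$ the golden mean. Equation~\eqref{variance} then gives $V(\mu)=2/\sqrt5$. From one spectrum of $N$ levels, the best asymptotic standard deviation for this weight is about $0.95/\sqrt N$, and the rule~\eqref{score} attains it. This is a benchmark for any method based on gaps or gap ratios.

\section{Summary, relation to previous works and perspectives}
\label{sec:discussion}

For complete spectra of independent macroscopic circular ensembles, the accuracy with which the sectors can be measured depends on the Dyson class. It is limited to $\sqrt N$ at best in the orthogonal class, where the two-sector problem is exactly solvable. The error is at most polylogarithmic for two unitary sectors, and bounded for any fixed number of symplectic sectors.

\subsection{Relation to previous results}

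The question comes from Ref.~\cite{GMVA}. The closest recent work that we know is Ref.~\cite{VTS}, which proposes a numerical procedure for counting sectors of unequal size. These methods apply to windows of Hamiltonian spectra, which our theorems do not cover.

For two COEs of equal size, the sum in Eq.~\eqref{density} was evaluated by Gunson~\cite{Gunson}, who proved Dyson's conjecture that alternate levels form a CUE. Killip and Nenciu~\cite{KN} found independent Verblunsky coefficients for a single circular ensemble with additional random weights. In Theorem~\ref{thm:exact} the weights are functions of the levels, so the coefficients can be computed from the data, and the two sizes are arbitrary. The deterministic theory of mirror-symmetric polynomials is developed in Ref.~\cite{Zhedanov}. The passage to complementary subsets is the duality of Ref.~\cite{Borodin}, and Jacobians between Verblunsky coefficients and polynomials appear in Ref.~\cite{KK}.

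The exponent~\eqref{defs} is the one suggested by Haldane's harmonic expansion for one-dimensional fluids~\cite{Haldane}. Junnila, Saksman and Webb~\cite{JSW} related imaginary exponentials of the CUE counting function to imaginary multiplicative chaos, and Lemma~\ref{lem:multi} is modelled on the Onsager-type inequalities that they use for Gaussian fields. The Fourier decay of this chaos is studied in Ref.~\cite{BRV}.

\subsection{Perspectives}

We have not determined the best power of $\log N$ in Theorem~\ref{thm:cue}, nor whether the dimensions can be recovered exactly in the symplectic class. For $s=(4/\beta)(1-1/m)$ between $1$ and $3/2$, the peaks of Sec.~\ref{sec:cse} should become cusps. A signal-to-noise heuristic then suggests an error $N^{(2s-2)/(2s-1)}$, which would be $N^{2/5}$ for three unitary sectors. We leave this as a conjecture.

For applications, the main open step is to treat a window of the spectrum with an unknown smooth density of states. It would also be useful to know how the accuracy degrades when the symmetry is weakly broken, or when levels are missing, since the twist in Eq.~\eqref{defF} relies on their exact ranks.

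\appendix

\section{Correlations of the parity in the CUE}
\label{app:multi}

We prove Lemma~\ref{lem:multi}. By the factorization over the two sectors, it suffices to prove its bound for the square of the correlation of one CUE, of size $n\asymp N$. We place the points in $[0,1]$.

Let $E$ be the union of the four alternate intervals bounded by the $x_r$, and let $\Pi$ be the projection~\eqref{kernel}. The squared correlation is
\[
\det(1-2\cdot1_E\Pi1_E)^2=\det(1-Y),\qquad Y=4\cdot1_E\Pi1_{E^c}\Pi1_E,\qquad0\le Y\le1.
\]
Put $J=\lceil\log^2N\rceil$ and $a=J/n$. Let $I_r\subset E$ be the set of points at distance between $a$ and $d_r/2$ from $x_r$, and let $I_r'\subset E^c$ be its mirror image about $x_r$. The $I_r$ are disjoint, and the compression of $Y$ to $I_r$ dominates $4\cdot1_{I_r}\Pi1_{I'_r}\Pi1_{I_r}$. Fischer's determinant inequality gives
\[
\det(1-Y)\le\prod_r\det(1-B_r^2).
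\]
Here $B_r$ is the self-adjoint contraction on $L^2(a,d_r/2)$ with kernel $\sin(n(x+y)/2)/[\pi\sin((x+y)/2)]$. Dropping the index and writing $d=d_r/2$, we must show that
\begin{equation}
\label{onejump}
\det(1-B^2)\le(\log N)^C\langle nd\rangle^{-1/2}.
\end{equation}
This is trivial if $d\le a$, so we assume $d>a$.

Write $B=X+X^*$ with $X=-iUHU$, where $U$ is multiplication by $e^{inx/2}$ and $H$ has kernel $1/[2\pi\sin((x+y)/2)]$. In the variable $u=\log\tan(x/2)$, $H$ is unitarily equivalent to convolution with the probability density $\varrho(u)=1/[2\pi\cosh(u/2)]$, truncated to an interval. The length $L$ of this interval satisfies $\log(d/a)\le L\lesssim\log N$. In particular $\|X\|\le1$.

With $h_y=H(\cdot,y)$ we have $HU^2H=\int_a^de^{iny}\,h_y\otimes h_y\,dy$, where $\|h_y\|^2\lesssim y^{-1}$ and $\|\partial_yh_y\|^2\lesssim y^{-3}$. One integration by parts gives $\|X^2\|_1\lesssim1/(na)=1/J$. By induction on $k$, using $\|B\|\le1$, the operator $B^k$ differs from the sum of the two alternating words $XX^*X\cdots$ and $X^*XX^*\cdots$ by $O(k/J)$ in trace norm. Hence
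\[
\tr B^{2k}=2\tr H^{2k}+O(k/J).
\]

Following Kac~\cite{Kac}, we write $\tr H^{2k}=\varrho^{*2k}(0)\,\E(L-\mathcal R)_+$, where $\mathcal R$ is the range of a random walk bridge with $2k$ steps of law $\varrho$. We split the bridge into two halves. For the free walk $\mathcal S_j$ this gives $\varrho^{*2k}(0)\,\E\mathcal R\le4\|\varrho^{*k}\|_\infty\E\max_{j\le k}|\mathcal S_j|\le C$. Thus $\tr H^{2k}\ge L\varrho^{*2k}(0)-C$.

The Fourier transform of $\varrho$ is $1/\cosh\pi\omega$. Therefore $\varrho^{*2k}(0)\lesssim k^{-1/2}$ and
\[
\sum_{k\ge1}\frac{\varrho^{*2k}(0)}k=-\int_{-\infty}^\infty\log\tanh^2(\pi\omega)\,\frac{d\omega}{2\pi}=\frac14 .
\]
We conclude that
\[
-\log\det(1-B^2)\ge\sum_{k\le J}\frac{\tr B^{2k}}k\ge\frac L2-\frac{CL}{\sqrt J}-C\log J\ge\frac12\log(nd)-C\log\log N,
\]
which is Eq.~\eqref{onejump}.

\section{Self-averaging of the autocorrelation}
\label{app:lln}

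We prove Lemma~\ref{lem:lln}. In both cases the sizes $n_a$ involved lie in $[\mu_0k,k]$; for $V_k$ they all equal $k$. With $\psi=(\psi^a_{n_a})_a$,
\[
A_f(h)=\int_0^{2\pi}\Psi\big(\psi(\theta)-\eta,\ \psi(\theta+h)-\psi(\theta)\big)\frac{d\theta}{2\pi},
\]
where $|\Psi|\le1$ and $\Psi$ is periodic in its first $m$ variables. For $V_k$ the function $\Psi$ is smooth. For $F$ we smooth the jump of $\Omega$ over a width $1/L$. This costs $O(1/L)$ in mean absolute value, because the $\eta_a$ are uniform. We may thus assume $|\nabla\Psi|\lesssim L$.

Let $u>0$ be small, $k_1=\lceil k^{1-2u}\rceil$, $k_2=\lceil k^{1-u}\rceil$ and $|h|\le k^{u/2-1}$. Let $\mathcal G$ be generated by $\eta$ and by the $\alpha_j$ with $j<k_1$. We bound the conditional variance given $\mathcal G$, and then show that the conditional mean is nearly constant.

\paragraph*{Conditional variance}
The potential of $\alpha_j$ has Hessian at least $\beta j-2$, so its law satisfies a Poincar\'e inequality with constant $O(1/j)$~\cite{BL}. For a given sector, of size $n$,
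\[
\partial_{\alpha_j}A_f=\int_0^{2\pi}g(\theta)\,e^{ij\theta}\,\Gamma_j(\theta)\frac{d\theta}{2\pi},\qquad
\Gamma_j=\frac{-ie^{i\varphi_j}}{1-\tilde\alpha_j}\prod_{j<l<n}\frac{1-|\tilde\alpha_l|^2}{|1-\tilde\alpha_l|^2}.
\]
Here $\tilde\alpha_l=\alpha_le^{i\psi_l(\theta)}$, and the random function $g=O(L)$ does not depend on $j$. The derivative in $\bar\alpha_j$ has the same form, with $e^{ij\theta}\Gamma_j$ conjugated.

At fixed $\theta$ the $\tilde\alpha_l$ are independent, with the laws of the $\alpha_l$. The factors of the product have mean one and variance $O(1/l)$. The increments of $\varphi$ are centred, also with variance $O(1/l)$. For $k_1\le j\le j'\le j+\sqrt{k_1}$ it follows that
\[
\E|\Gamma_j|^2\lesssim(k/k_1)^C,\qquad\E|\Gamma_j-\Gamma_{j'}|^2\lesssim(k/k_1)^Ck_1^{-1/2}.
\]
On a block of $\lfloor\sqrt{k_1}\rfloor$ consecutive indices, replace each $\Gamma_j$ by the first one and apply Bessel's inequality. Including the replacement errors, the sum of $\E|\partial_{\alpha_j}A_f|^2$ over the block is $O(L^2(k/k_1)^C)$. There are $O(k/\sqrt{k_1})$ blocks. For $u$ small enough we therefore have
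\[
\E\Var(A_f\,|\,\mathcal G)\lesssim L^2(k/k_1)^{C+1}k_1^{-1/2}\lesssim L^2k^{-1/4}.
\]

\paragraph*{Conditional mean}
Fix $\theta$, and condition first on $\eta$ and the $\alpha_j$ with $j<k_2$. The mean of the integrand becomes a function of $x=\psi_{k_2}(\theta)$ and $x'=\psi_{k_2}(\theta+h)$. It is $O(L)$-Lipschitz, because the remaining recursion is an increasing map whose derivative has mean one. Replacing $x'$ by $x$ costs $O(Lk_2|h|)=O(Lk^{-u/2})$ in mean absolute value. By rotation invariance the result is $U(x-\eta+(n-k_2)\theta)$, where $n$ is now the vector of sizes. The function $U$ is deterministic, periodic, $O(L)$-Lipschitz, bounded by one and independent of $\theta$.

Given $\mathcal G$, the components of $x$ are independent. For an integer $1\le|t|\le k^{1/10}$, Eq.~\eqref{survival} gives
\[
|\E(e^{itx_a}|\mathcal G)|\le\prod_{k_1\le l<k_2}p_l(t,0)^{1/2}\lesssim k^{-2u/\beta}.
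\]
We approximate $U$ by its Fej\'er mean of degree $k^{u'}$ in each variable, with $u'=u/(m\beta)$. The conditional mean of $U$ then equals its average over the torus, up to $O(Lk^{-u'}\log k+k^{-u/\beta})$.

Altogether $A_f(h)$ is within $O(1/L+Lk^{-c})$ of a deterministic number in mean absolute value. Taking $L=k^{c/2}$ and $\gamma$ small enough proves the lemma.

\end{document}
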